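# Five Agents Can Steer the Distributed Powerball Algorithm Along Any Vector Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which dynamics the distributed primal-dual "powerball" algorithm can produce. Fix any exponent $\gamma\in(0,1)$ and any smooth global cost on $\mathbb R^p$, $p\ge2$. We show that the cost can be split among $n$ agents so that the drift of the algorithm approximates an arbitrary continuous vector field on a ball if and only if $n\ge\min\{p+1,5\}$. Thus five agents suffice in every dimension. For convex local costs, the attainable fields are, up to closure, those whose $j$-th component is nondecreasing in the $j$-th variable, and exactly $\max\{p,3\}$ agents are needed to attain them all. The stochastic iterates follow these fields with high probability on every connected graph. For example, three strongly convex costs generate the Lorenz equations exactly.

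## I. Introduction

In distributed optimization, $n$ agents on a graph seek to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where only agent $i$ has access to $f_i$. Zhang and Bailey [1] proposed to accelerate a primal-dual stochastic gradient method for (1) by applying the powerball map $\sigma(t)=\operatorname{sgn}(t)|t|^\gamma$ to each coordinate of each local gradient. Near consensus, the agents then move against the *drift*

$$F(x)=\frac1n\sum_{i=1}^n\sigma(\nabla f_i(x)). \tag{2}$$

For $\gamma=1$ the drift is $\nabla f$, however the cost is split. For $\gamma<1$ and $n\le2$, it has the same coordinate signs as $\nabla f$, so $-F$ is still a descent direction. We ask what happens in larger networks: *which vector fields are drifts, and how many agents does it take before the global cost stops constraining the algorithm?*

### A. Literature Review

The primal-dual scheme without the nonlinearity is analyzed in [2]. The powerball map was introduced in [3] and applied to stochastic gradients in [4]. The recent zeroth-order method of [5] blends the powerball direction with the original one and estimates their difference.

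Nonlinear aggregation is known to cause failures. Counterexamples for sign and median methods appear in [6], [7], and [8] exhibits circular dynamics for federated averaging. The closest work is that of Boudou, Le Bars, Gupta and Bellet [9]. They prove that only positively affine rules always turn convex gradients into a monotone operator. These results show that particular properties can fail. They do not describe the set of attainable fields or the number of agents needed.

Our question is modeled on the Sonnenschein–Mantel–Debreu theorem, which realizes arbitrary excess demand functions with as many consumers as goods [10]. Related universality results concern competing species [11], smooth games with one player per coordinate [12], and replicator dynamics [13]. In those constructions, the number of consumers, species, players or strategies grows with the dimension.

We borrow several tools. The oscillating costs below use the convex integration of Nash and Gromov [14], in an explicit form similar to [15]. Assigning one coordinate to each agent is the idea of [12, Lemma 1]. We also use the Nash–Moser theorem [16], o-minimality [17], [18], and the pseudotrajectory method of stochastic approximation [19].

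### B. Contributions

1) For every prescribed global cost, we prove that the drifts are dense among all continuous fields exactly when $n\ge\min\{p+1,5\}$. Counting equations and unknown functions suggests the threshold $p+1$, but the true threshold stops growing at five.

2) For convex local costs, we identify the closure of the set of drifts and the sharp threshold $\max\{p,3\}$. Every $C^\infty$ field whose Jacobian has a positive diagonal is realized exactly. For the powerball rule, this strengthens the loss of monotonicity in [9] to a classification.

3) We transfer both results to the stochastic iterates, with the parameters of [1] and only bounded noise variance. One consequence is that the stationarity bound in [1, Theorem 1] is false for every $\gamma<1$. It fails for some splitting of every nonconstant admissible global cost.

### C. Outline

Section II fixes the setting, and Section III states and proves the results. Section IV gives examples, and Section V concludes. Two technical lemmas are proved in the appendices.

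**Notations:** $[n]=\{1,\dots,n\}$, $e_j$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean norm. Throughout, $p\ge2$, and $B\subset\mathbb R^p$ is a closed ball of arbitrary radius $R>0$ about the origin. We write $\|V\|_B=\max_{x\in B}\|V(x)\|$. Density and closure refer to this norm.

## II. Preliminaries

### A. Graph Theory

Let $L$ be the Laplacian of the undirected communication graph and $\rho(L)$ its largest eigenvalue. If the graph is connected, then $\ker L$ is spanned by $\mathbf 1$ and all other eigenvalues are positive.

### B. Smooth Functions and Splittings

As in [1], *smooth* means having a globally Lipschitz gradient. A *splitting* of $f$ is a family of smooth functions $f_1,\dots,f_n$ with average $f$. A field $V$ is *coordinatewise monotone* if each $V_j$ is nondecreasing in $x_j$ when the other variables are fixed. The drift of differentiable convex costs has this property, because $\sigma$ is increasing.

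### C. Powerball Term

Fix $\gamma\in(0,1)$. The map $\sigma$ is odd and satisfies

$$|\sigma(s+t)-\sigma(s)|\le2|t|^\gamma,\qquad |\sigma(s+t)-\sigma(s)|\le2|s|^{\gamma-1}|t|\quad(s\ne0). \tag{3}$$

The first bound follows from subadditivity of $t^\gamma$. For the second, scale to $s=1$. The left side is at most $|t|$ if $t\ge-1$, and it equals $1+u^\gamma\le2(1+u)$ if $t=-1-u$ with $u>0$.

### D. Assumptions

The following conditions, all imposed in [1], are used when we discuss the iterates.

**Assumption 1.** The graph is connected.

**Assumption 2.** Each $\nabla f_i$ is $L_f$-Lipschitz, and $f$ attains its minimum.

**Assumption 3.** Given the past $\mathcal F_k$, the stochastic gradient $g_{i,k}$ has mean $\nabla f_i(x_{i,k})$ and variance at most $\nu^2$.

## III. The Algorithm and Its Dynamics

### A. Algorithm Description

Starting from $x_{i,0}=x_0$ and $v_{i,0}=0$, the algorithm of [1] performs $T$ steps of

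$$
\begin{aligned}
x_{i,k+1}&=x_{i,k}-\eta\Big(\alpha\sum_lL_{il}x_{l,k}+\beta v_{i,k}+\sigma(g_{i,k})\Big),\\
v_{i,k+1}&=v_{i,k}+\eta\beta\sum_lL_{il}x_{l,k},
\end{aligned} \tag{4}
$$

with $\eta=\sqrt{n/T}$, $\beta=\kappa_2/\eta$ and $\alpha=\kappa_1\beta$. We allow any constants with

$$0<\kappa_2<\kappa_1,\qquad\kappa_1\kappa_2\rho(L)\le2. \tag{5}$$

This covers the range in [1], which implies $\kappa_2<1<\kappa_1$ and $\kappa_2<1/(2\kappa_1\rho(L))$. Since $\sum_iv_{i,k}=0$, the average iterate $\bar x_k=\frac1n\sum_ix_{i,k}$ obeys

$$\bar x_{k+1}=\bar x_k-\frac\eta n\sum_i\sigma(g_{i,k}). \tag{6}$$

### B. Analysis of the Dynamics

**Theorem 1 (prescribed global cost).** *Let $f$ be any smooth function. The drifts of its splittings among $n$ agents are dense in $C(B,\mathbb R^p)$ if and only if*

$$n\ge\min\{p+1,5\}.$$

*For $n\ge5$ there is also a constant $C=C(n,\gamma)$ with the following property. For every continuous $V$, every $\varepsilon>0$ and every $M>C(\|\nabla f\|_B+\|V\|_B^{1/\gamma})$, some splitting satisfies*

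$$\|F-V\|_B\le\varepsilon,\qquad M/C\le|\partial_jf_i|\le CM\ \text{ on }B\text{ for all }i,j.$$

Thus the local gradients need not grow as $\varepsilon\to0$, although our construction lets $L_f$ grow.

**Theorem 2 (convex local costs).**

*(i) Let $n\ge\max\{p,3\}$. Every $V\in C^\infty(B,\mathbb R^p)$ with $\partial_jV_j>0$ for all $j$ is exactly the drift on $B$ of $n$ smooth, strongly convex costs in $C^\infty(\mathbb R^p)$. These can be chosen with $\min_{i,j}\min_B|\partial_jf_i|$ arbitrarily large. The closure of the set of drifts of $n$ convex $C^1$ costs is the set of all continuous coordinatewise monotone fields.*

*(ii) If $n<\max\{p,3\}$, some $V$ as in (i) lies at positive distance from the set of drifts of $n$ convex $C^1$ costs.*

Call local costs *$\varepsilon$-accurate for $V$ on $B$* if

$$\|F-V\|_B\le\varepsilon,\qquad m:=\min_{i,j}\min_B|\partial_jf_i|>0,\qquad2\nu m^{\gamma-1}\le\varepsilon.$$

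Theorem 1 with $n\ge5$ and Theorem 2(i) provide such costs for all $\varepsilon$ and $\nu$. Let $S$ be the first $k$ at which some $x_{i,k}$ lies outside $B$.

**Theorem 3 (iterates).** *Suppose Assumptions 1–3 and (5) hold. Let $V$ be locally Lipschitz, and suppose that the flow $\Phi_t$ of $\dot x=-V(x)$ exists for all $t\ge0$.*

*(i) Given $B$ and $\tau,\delta>0$, there is $\varepsilon>0$ such that, for any fixed $\varepsilon$-accurate costs, with probability $1-O(T^{-(1-\gamma)/(2\gamma)})$,*

$$\|x_{i,l}-\Phi_{(l-k)\eta}(\bar x_k)\|\le\delta$$

*for all $i$ and all $0\le k\le l\le\min\{S,T\}$ with $(l-k)\eta\le\tau$.*

*(ii) Let $\mathcal A$ be a compact asymptotically stable set whose basin contains $x_0$, and let $r>0$. There are $B$, $\varepsilon$ and $C$ such that, for any fixed $\varepsilon$-accurate costs, with probability as in (i),*

$$\operatorname{dist}(x_{i,k},\mathcal A)\le r\quad\text{for all }i\text{ and all }C\sqrt T\le k\le T.$$

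The proofs rest on four lemmas. The first two explain the number five. Put

$$h(a)=\frac1n\sum_i\sigma(a_i),\qquad H=\Big\{a\in\mathbb R^n:\sum_ia_i=0\Big\}.$$

The zero set of $h$ in $H$ is a union of hyperplanes for $n=4$, but it has a curved part for $n\ge5$.

**Lemma 1.** *If $a_1+a_2+a_3+a_4=0$, then*

$$\operatorname{sgn}\sum_i\sigma(a_i)=-\operatorname{sgn}\big[(a_1+a_4)(a_2+a_4)(a_3+a_4)\big].$$

**Proof:** The product equals $\frac13\sum_ia_i^3$, so both sides are symmetric and odd. We may therefore assume $a_1\le a_2\le a_3\le a_4$ and $a_1+a_4\ge0$. If $a_1+a_4=0$, both sides vanish. Otherwise the product is positive, $a_2+a_3<0$, and $a_1\le a_2<0$.

If $a_3\le0$, then $a_4=|a_1|+|a_2|+|a_3|$, and strict subadditivity gives $\sum_i\sigma(a_i)<0$. If $a_3>0$, then $a_3<|a_2|\le|a_1|<a_4$ and $a_3+a_4=|a_1|+|a_2|$. Strict concavity gives the same conclusion. ∎

**Lemma 2.** *Let $n\ge5$. There are $\delta_0>0$, $\bar c\in H$ and a $C^\infty$ map $c:(\mathbb R/\mathbb Z)\times[-\delta_0,\delta_0]^2\to H$ such that $s\mathbf 1+c(\theta,s,t)$ has no zero entry and*

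$$h\big(s\mathbf 1+c(\theta,s,t)\big)=t,\qquad\int_0^1c(\theta,s,t)\,d\theta=\bar c. \tag{7}$$

**Proof:** Consider

$$a^0=(-1,\,-1,\,2-(n-3)y,\,y,\dots,y)\in H.$$

At $y=0$ we have $nh(a^0)=2^\gamma-2<0$. At $y=2/(n-2)$ we have $nh(a^0)=2^\gamma(n-2)^{1-\gamma}-2$, which is positive because $n\ge5$. Fix a root $y$ between these values. Then $a^0_3>a^0_4>0$, so the derivative of $h$ along $e_3-e_4$ is nonzero at $a^0$. The implicit function theorem gives a $C^\infty$ curve

$$a(\mu)=a^0+\mu(e_1-e_2)+\zeta(\mu)(e_3-e_4),\qquad\zeta(0)=0,\qquad h(a(\mu))=0.$$

For small $\mu_0>0$, put $c^0(\theta)=a(\mu_0\sin2\pi\theta)$. Let $w(\theta)$ be the orthogonal projection of $\nabla h(c^0(\theta))$ onto $H$. We have $w_3\ne w_4$ for all $\theta$, while $w_1=w_2$ exactly when $\sin2\pi\theta=0$. Hence the vectors $w(\theta)$ are nonzero and not all parallel.

Let $\Pi(\theta)$ be the orthogonal projector of $H$ onto $H\cap w(\theta)^\perp$. Then $\bar\Pi=\int_0^1\Pi\,d\theta$ is positive definite on $H$, since $z^\top\bar\Pi z=0$ forces $z$ to be parallel to every $w(\theta)$.

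We seek $c=c^0(\theta)+\Pi(\theta)z+rw(\theta)$ with $z\in H$ and $r\in\mathbb R$. At $(r,z,s)=0$, the function $h(s\mathbf 1+c)$ has $r$-derivative $\|w(\theta)\|^2>0$ and $z$-derivative zero. By the implicit function theorem and compactness of the circle, the first equation of (7) has a unique small solution $r(\theta,z,s,t)$ for small $(z,s,t)$. It is $C^\infty$, and both $r$ and $\partial_zr$ vanish at $(z,s,t)=0$.

With $\bar c=\int_0^1c^0\,d\theta$, the second equation reads

$$\bar\Pi z+\int_0^1r(\theta,z,s,t)\,w(\theta)\,d\theta=0.$$

Its $z$-derivative at the origin is $\bar\Pi$, so it has a $C^\infty$ solution $z(s,t)$ with $z(0,0)=0$. The entries of $s\mathbf 1+c$ stay nonzero if $\delta_0$ is small. ∎

**Lemma 3.** *Let $n\ge p$. For parameters $\pi=(\omega_{ij},r_{ij})_{i\in[n],j\in[p]}$ and $\phi\in C^\infty(B,\mathbb R^n)$ with $|r_{ij}\partial_j\phi_i|<1$, define*

$$\mathcal P_j(\pi,\phi)=\sum_{i=1}^n\omega_{ij}\int_0^{\partial_j\phi_i}(1+r_{ij}t)^{\gamma-1}\,dt.$$

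*Let $\pi^0$ have $\omega_{jj}=1$ and all other entries zero. Fix $\phi^0\in C^\infty(B,\mathbb R^n)$ and $\varepsilon>0$. For every $\pi$ close enough to $\pi^0$, there is such a $\phi$ with $\|\phi-\phi^0\|_{C^2}<\varepsilon$ and $\mathcal P_j(\pi,\phi)=\partial_j\phi_j^0$ for all $j\in[p]$.*

**Proof:** See Appendix A. ∎

**Lemma 4.** *Suppose Assumptions 1–3 and (5) hold. Put $z_{i,k}=\sigma(g_{i,k})\mathbb 1_{\{k<S\}}$, let $\bar z_k$ be the average over $i$, and let $\xi_k=\bar z_k-\mathbb E[\bar z_k\mid\mathcal F_k]$. For fixed $\tau,\varepsilon'>0$, the following hold with probability $1-O(T^{-(1-\gamma)/(2\gamma)})$:*

*(a) $\|x_{i,k}-\bar x_k\|\le\varepsilon'$ for all $i$ and all $k\le\min\{S,T\}$;*

*(b) $\|\eta\sum_{t=k}^{l-1}\xi_t\|\le\varepsilon'$ whenever $k\le l\le T$ and $(l-k)\eta\le\tau$.*

**Proof:** See Appendix B. ∎

**Proof of Theorem 1:**

*(i) Five or more agents suffice.* If $C$ is large enough, then $|\partial_jf|\le\delta_0M/2$ and $|V_j|\le\delta_0M^\gamma/2$ on $B$. Choose $s_j,t_j\in C_c^\infty(\mathbb R^p)$ with values in $(-\delta_0,\delta_0)$ that approximate $\partial_jf/M$ and $V_j/M^\gamma$ uniformly on $B$. By (7), the $H$-valued function

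$$U(\theta,s,t)=\int_0^\theta\big(c(\theta',s,t)-\bar c\big)\,d\theta'$$

is periodic in $\theta$. For a large frequency $\lambda$, define

$$f_i(x)=f(x)+M\bar c_i\sum_{j=1}^px_j+\frac M\lambda\sum_{j=1}^pU_i\big(\lambda x_j,s_j(x),t_j(x)\big). \tag{8}$$

The added terms sum to zero over $i$ and have bounded Hessians, so (8) is a splitting of $f$. By periodicity, $\partial_sU$ and $\partial_tU$ are bounded. Hence, uniformly in $x$,

$$\partial_jf_i(x)=\partial_jf(x)+Mc_i\big(\lambda x_j,s_j(x),t_j(x)\big)+O(1/\lambda).$$

Choose first the $s_j,t_j$ and then $\lambda$. This makes the vector $(\partial_jf_i)_{i\in[n]}$ arbitrarily close on $B$ to $M(s_j\mathbf 1+c(\lambda x_j,s_j,t_j))$. By homogeneity and (7), $h$ takes the value $M^\gamma t_j$ at the latter vector. So (3) gives $\|F-V\|_B\le\varepsilon$. By compactness, the entries of $s\mathbf 1+c$ are bounded and bounded away from zero, which gives the bounds on $|\partial_jf_i|$.

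*(ii) Fewer agents suffice in low dimension.* Let $n=4$ and $p\le3$. Choose $\psi_j\in C_c^\infty$ with $\partial_j\psi_j$ close to $V_j$ on $B$, taking $\psi_3=0$ if $p=2$. Put $\phi_4=\frac12(\psi_1+\psi_2+\psi_3)$ and $\phi_j=\psi_j-\phi_4$ for $j\le3$, so that $\sum_i\phi_i=0$. For each $j\le p$, let $b_{jj}=M$ and $b_{4j}=-M$, and let the other two numbers $b_{ij}$ be $M^2$ and $-M^2$. For the splitting

$$f_i=f+\frac4\gamma M^{1-\gamma}\phi_i+\sum_jb_{ij}x_j,$$

Taylor expansion of $\sigma$ at $b_{ij}$ gives $F_j=\partial_j\psi_j+O(M^{-\gamma}+M^{\gamma-1})$ on $B$. Now let $M\to\infty$.

Let $n=3$ and $p=2$. Choose $\psi_j\in C_c^\infty$ with $\partial_j\psi_j$ close to $\sigma^{-1}(3V_j)$ on $B$, and put

$$f_1=\psi_1+Mx_2,\qquad f_2=\psi_2+Mx_1,\qquad f_3=3f-f_1-f_2.$$

Then $3F_j=\sigma(\partial_j\psi_j)+O(M^{\gamma-1})$ on $B$, and we again let $M\to\infty$.

*(iii) Density fails for $n\le\min\{p,4\}$.* Put $\tilde f_i=f_i-f$ for $i\le n$ and $\tilde f_i=0$ for $n<i\le4$. These four functions sum to zero. Let $G_j=\sum_i\sigma(\partial_j\tilde f_i)$. By (3),

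$$|G_j/n-F_j|\le2\|\nabla f\|_B^\gamma\quad\text{on }B.$$

For each $j\le n$ we will construct disjoint nonempty compact sets $E_j^+,E_j^-\subset B$ such that no splitting satisfies

$$G_j>0\text{ on }E_j^+\quad\text{and}\quad G_j<0\text{ on }E_j^-\qquad\text{for all }j\le n. \tag{9}$$

A continuous field with $V_j=\pm(2\|\nabla f\|_B^\gamma+1)$ on $E_j^\pm$ then has distance at least $1$ from every drift. For $n\le2$ we have $G_j\equiv0$, so any sets will do. Assume $n\in\{3,4\}$, and hence $p\ge3$.

In the interior of $B$, place two rectangles with sides parallel to $e_j,e_l$ for each pair $j<l\le n$. Also place one three-dimensional box with edges parallel to $e_1,e_2,e_3$. Take all these figures disjoint, and assign their edges as follows.

- In both rectangles of the pair $j<l$, the $e_j$-side with larger $x_l$ goes to $E_j^+$, and the opposite side goes to $E_j^-$.
- In the first rectangle, the $e_l$-side with larger $x_j$ goes to $E_l^+$, and the opposite side goes to $E_l^-$. In the second rectangle this assignment is reversed.
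- An $e_j$-edge of the box goes to $E_j^+$ if its other two box coordinates are both maximal or both minimal. Otherwise it goes to $E_j^-$.

For fixed $j$, these segments are pairwise disjoint. An open ball of dimension at least three stays connected when finitely many segments are removed. We can therefore add polygonal arcs, first to $E_j^+$ and then to $E_j^-$, so that each becomes connected and the two remain disjoint.

Suppose (9) holds, and put $u_k=\tilde f_k+\tilde f_4$ for $k\in[3]$. By Lemma 1, each $\partial_ju_k$ is nonzero on $E_j^+\cup E_j^-$. It therefore has a constant sign on each of the two sets. Let $K_j\subset[3]$ consist of those $k$ for which these two signs differ. The product over $k$ changes sign by Lemma 1, so $K_j\ne\emptyset$.

We claim that the sets $K_j$ are pairwise disjoint. Suppose $k\in K_j\cap K_l$ with $j<l$. Let $\epsilon_j$ be the sign of $\partial_ju_k$ on $E_j^+$, and define $\epsilon_l$ likewise. The mixed second difference of $u_k$ over a rectangle can be computed by integrating along either pair of parallel sides. The first rectangle gives $\epsilon_j=\epsilon_l$, and the second gives $\epsilon_j=-\epsilon_l$. This contradiction proves the claim. Since $[3]$ does not have four disjoint nonempty subsets, the case $n=4$ is complete.

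For $n=3$, we have $u_1+u_2+u_3=0$, and after relabeling the agents, $K_j=\{j\}$. The two derivatives $\partial_ju_k$ with $k\ne j$ keep their signs on $E_j^+\cup E_j^-$. These signs are opposite, since otherwise all three derivatives would share a sign on one of the two sets. Lemma 1 now shows that $\partial_ju_j$ is positive on $E_j^+$ and negative on $E_j^-$. Integrating along the four $e_j$-edges shows that the mixed third difference of $u_j$ over the box is positive. This holds for $j=1,2,3$, contradicting $u_1+u_2+u_3=0$. ∎

**Proof of Theorem 2:**

*(i)* Let $I_jg(x)=\int_0^{x_j}g(x_1,\dots,t,\dots,x_p)\,dt$, with $t$ in position $j$. The segment of integration lies in $B$. Put

$$\phi_j^0=I_jV_j+C\sum_{l\ne j}x_l^2\quad(j\le p),\qquad\phi_i^0=\|x\|^2\quad(i>p).$$

Then $\partial_j\phi_j^0=V_j$. The $(j,j)$ entry of $\nabla^2\phi_j^0$ is $\partial_jV_j>0$. By the Schur complement criterion, all these Hessians are positive definite on $B$ for large $C$.

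For large $M$, choose numbers $b_{ij}$ with

$$b_{jj}=M,\qquad|b_{ij}|\ge M^2\ \ (i\ne j),\qquad\sum_i\sigma(b_{ij})=0.$$

This is possible because $n\ge3$: set all but one of the entries with $i\ne j$ equal to $M^2$, and solve for the last. Let $\Lambda=nM^{1-\gamma}/\gamma$. The costs $f_i=\Lambda\phi_i+\sum_jb_{ij}x_j$ have drift exactly $\mathcal P(\pi,\phi)$, where

$$\omega_{ij}=(|b_{ij}|/M)^{\gamma-1},\qquad r_{ij}=\Lambda/b_{ij}.$$

As $M\to\infty$, we have $\pi\to\pi^0$. For all large $M$, Lemma 3 therefore gives functions $\phi_i$ with positive definite Hessians on $B$ and $F=V$. Also $|\partial_jf_i|\ge M/2$ on $B$.

To make the costs global, extend each $\phi_i$ to a function in $C_c^\infty(\mathbb R^p)$. Its Hessian stays positive definite on a slightly larger ball. Add a large multiple of $\vartheta(\|x\|)$, where $\vartheta\in C^\infty$ vanishes on $[0,R]$, and $\vartheta''$ is positive on $(R,\infty)$ and eventually equals $1$. The result is unchanged on $B$, and its Hessian is bounded and uniformly positive definite on $\mathbb R^p$.

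Finally, coordinatewise monotonicity is preserved by uniform limits. Conversely, a continuous coordinatewise monotone $V$ is a limit of $C^\infty$ fields with positive diagonal derivatives: replace it by $V(tx)$ with $t<1$ close to $1$, mollify, and add a small positive multiple of $x$.

*(ii)* By the last paragraph, it suffices to find a continuous coordinatewise monotone field outside the closure of the drifts.

If $n\le2$, take $V=(-x_2,x_1,0,\dots,0)$. Here $F_j$ has the sign of $\partial_jf$. If $\|F-V\|_B<R/2$, then $f$ would increase strictly all the way around the square $\max\{|x_1|,|x_2|\}=R/2$ in the $(x_1,x_2)$-plane. This is impossible.

Now let $n<p$. Take a cubic grid $\Gamma\subset B$ with spacing $\ell$ and $p+1$ points per axis, and let $\mathcal E$ be its set of edges. Define $\Psi:(\mathbb R^\Gamma)^n\to\mathbb R^{\mathcal E}$ by

$$\Psi(u)_e=\frac1n\sum_i\sigma\Big(\frac{u_i(z+\ell e_j)-u_i(z)}\ell\Big),\qquad e=[z,z+\ell e_j].$$

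The domain has smaller dimension than the target, because

$$n(p+1)^p\le(p^2-1)(p+1)^{p-1}<p^2(p+1)^{p-1}=|\mathcal E|.$$

The map $\Psi$ is definable in the real exponential field, which is o-minimal [17]. In an o-minimal structure, definable maps do not increase dimension, and a definable set has the same dimension as its closure [18, Ch. 4]. Hence the image of $\Psi$ is nowhere dense.

The labelings $y\in\mathbb R^{\mathcal E}$ that increase strictly along every grid line form a nonempty open set. Choose one at $\ell_\infty$-distance $d>0$ from the image of $\Psi$, and put $D=2n(\|y\|_\infty+1)$. There is $\theta\in(0,1/2)$ such that, for all $c\in\mathbb R$,

$$(1-\theta)\,\sigma^{-1}(c+d/4)+\theta\,\sigma^{-1}(c+D)\le\sigma^{-1}(c+d/2). \tag{10}$$

Indeed, the ratio of $\sigma^{-1}(c+D)-\sigma^{-1}(c+d/4)$ to $\sigma^{-1}(c+d/2)-\sigma^{-1}(c+d/4)$ is continuous in $c$ and has finite limits at $\pm\infty$, so it is bounded.

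On each grid line in direction $e_j$, let $V_j$ be continuous, nondecreasing and bounded in absolute value by $\|y\|_\infty$. Require it to equal $y_e$ on the middle portion, of relative length $1-2\theta$, of each edge $e$. Interpolate $V_j$ piecewise multilinearly in the other coordinates, and extend to $B$ by projection onto the cube spanned by $\Gamma$. The resulting field is continuous and coordinatewise monotone.

Suppose convex costs satisfy $\|F-V\|_B\le\varepsilon:=\min\{1,d/(8n)\}$. On an edge $e$ in direction $e_j$, the functions $\sigma(\partial_jf_i)$ are nondecreasing and sum to $nF_j$. Each therefore increases by at most $D$ on $e$, and by at most $2n\varepsilon\le d/4$ on the middle portion.

Let $c_i$ be the value of $\sigma(\partial_jf_i)$ at the midpoint. By (10) and its reflection, the average of $\partial_jf_i$ over $e$ lies between $\sigma^{-1}(c_i-d/2)$ and $\sigma^{-1}(c_i+d/2)$. This average is the difference quotient of $f_i$ along $e$. For $u_i=f_i|_\Gamma$ we obtain

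$$|\Psi(u)_e-y_e|\le d/2+\varepsilon<d\quad\text{for every }e,$$

which contradicts the choice of $y$. ∎

**Proof of Theorem 3:**

*(i)* Work on the event of Lemma 4, with $\varepsilon'\le\min\{\varepsilon,\delta/2\}$ and $2m^{\gamma-1}L_f\varepsilon'\le\varepsilon$. For $k<\min\{S,T\}$ we have $\bar x_k\in B$. The second bound in (3), applied with $s=\partial_jf_i(\bar x_k)$, gives

$$\big\|\mathbb E[\bar z_k\mid\mathcal F_k]-F(\bar x_k)\big\|\le2m^{\gamma-1}\Big(\nu+L_f\max_i\|x_{i,k}-\bar x_k\|\Big)\le2\varepsilon.$$

Summing (6) over any window in the statement yields

$$\Big\|\bar x_l-\bar x_k+\eta\sum_{t=k}^{l-1}V(\bar x_t)\Big\|\le(3\tau+1)\varepsilon.$$

The sampled flow satisfies the same relation with error $O(\eta)$. Let $L_V$ be a Lipschitz constant of $V$ on a ball containing $\Phi_{[0,\tau]}(B)$. The discrete Grönwall inequality gives

$$\|\bar x_l-\Phi_{(l-k)\eta}(\bar x_k)\|\le\big((3\tau+1)\varepsilon+O(\eta)\big)e^{L_V\tau}.$$

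This is at most $\delta/2$ for small $\varepsilon$ and large $T$. Lemma 4(a) then gives the claim for each agent.

*(ii)* Let $\mathcal A_r$ be the closed $r$-neighborhood of $\mathcal A$. After shrinking $r$, the compact set $K=\mathcal A_r\cup\{x_0\}$ lies in the basin. Compact subsets of the basin are attracted uniformly, so there is $\tau_0>0$ with $\Phi_t(K)\subset\mathcal A_{r/2}$ for all $t\ge\tau_0$. Let $B$ contain the $r$-neighborhood of the forward orbit of $K$. Apply (i) with $\tau=3\tau_0$ and $\delta=r/2$. Put $N=\lceil\tau_0/\eta\rceil$, so that $2N\eta\le\tau$ for large $T$.

Suppose $k<S$ and $\bar x_k\in K$. By (i), all iterates with indices $k\le l\le\min\{k+2N,S,T\}$ lie in $B$, so $S$ is not among these indices. Those with $l\ge k+N$ lie in $\mathcal A_r$, and so do their averages. Induction over $k=0,N,2N,\dots$ proves the claim for all indices from $N=O(\sqrt T)$ to $T$. ∎

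## IV. Examples

### A. An Arbitrary Destination

Let $n\ge5$, and let $f$ be any nonconstant smooth function that attains its minimum. Pick $y$ with $\nabla f(y)\ne0$, and set $V(x)=x-y$. Theorems 1 and 3(ii) give a splitting of $f$, independent of $T$, for which all but the first $O(\sqrt T)$ iterates stay near $y$ with probability tending to one. Therefore

$$\liminf_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(\bar x_k)\|_{1+\gamma}^2>0,$$

even with exact gradients. This contradicts the rate $O(1/\sqrt{nT})+O(n/T)$ stated in [1, Theorem 1]. The proof there replaces the mean of the transformed gradient by the mean of the gradient, for instance in step (b) of its Appendix A. That replacement is invalid for $\gamma<1$.

### B. Three Strongly Convex Agents and the Lorenz Equations

The Lorenz system is $\dot x=-V(x)$ with

$$V(x)=\Big(10(x_1-x_2),\ \ x_2-28x_1+x_1x_3,\ \ \tfrac83x_3-x_1x_2\Big).$$

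The diagonal derivatives are $10$, $1$ and $8/3$. By Theorem 2, on any given ball this field is exactly the drift of three smooth, strongly convex costs.

### C. Arbitrary Dynamics with Convex Costs

Let $X$ be any $C^\infty$ field on $\mathbb R^d$ with bounded derivative. On $\mathbb R^{2d}$, put

$$V(y,z)=\big(C(y-z)-X(y),\ \ C(z-y)-X(y)\big).$$

For large $C$, the diagonal derivatives are positive. Along the flow of $-V$, the difference $y-z$ decays like $e^{-2Ct}$, and on the subspace $y=z$ we have $\dot y=X(y)$. Thus, on any given ball, $\max\{2d,3\}$ strongly convex agents reproduce $X$ on an attracting subspace.

## V. Conclusion

For every exponent below one, a fixed global cost places no closed constraint on the drift of the distributed powerball algorithm once there are $\min\{p+1,5\}$ agents. Convexity of the local costs enforces only coordinatewise monotonicity once there are $\max\{p,3\}$ agents. Both thresholds are sharp. These are worst-case results, and they are compatible with the favorable experiments in [1], where the agents' data are identically distributed. We leave open whether five agents can realize every $C^\infty$ field exactly with Lipschitz gradients.

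## Appendix A: Proof of Lemma 3

We use the following form of the Nash–Moser theorem [16, Part III, Theorem 1.1.3]. If a smooth tame map between open subsets of tame Fréchet spaces has a smooth tame family of right inverses for its derivative, then it is locally surjective. In this appendix, "smooth tame" has the meaning of [16]. The space $C^\infty(B,\mathbb R^p)$ is tame, and nonlinear differential operators on it are smooth tame [16, Part II].

Keep $\phi_i=\phi_i^0$ for $i>p$, and consider the map $(\pi,\phi)\mapsto(\pi,\mathcal P(\pi,\phi))$. Its domain is given by $\|\phi-\phi^0\|_{C^2}<\varepsilon$ and $\pi$ in a small neighborhood of $\pi^0$. The derivative in $\phi$ is

$$(D_\phi\mathcal P\,\chi)_j=\sum_{i\le p}W_{ji}\,\partial_j\chi_i,\qquad W_{ji}=\omega_{ij}(1+r_{ij}\partial_j\phi_i)^{\gamma-1}.$$

By shrinking the neighborhood of $\pi^0$, we make $W$ arbitrarily $C^1$-close to the identity on the whole domain. Substitute $\psi=W\chi$. The equation $D_\phi\mathcal P\,\chi=g$ becomes

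$$\partial_j\psi_j=g_j+(A\psi)_j,\qquad A=W'W^{-1},\qquad W'_{ji}=\partial_jW_{ji}.$$

It suffices to solve $\psi=I(g+A\psi)$, where $(Ig)_j=I_jg_j$. We may assume that the $\ell_\infty$ operator norm of $A(x)$ is at most $1/(2R)$ on $B$.

Let $[\cdot]_k$ be the largest absolute value on $B$ of a derivative of order exactly $k$ of a component, and let $\|\cdot\|_k$ be the $C^k$ norm. A derivative of $I_jg$ either involves $\partial_j$ and removes the integral, or passes under it. Thus $[Ig]_k\le R[g]_k+[g]_{k-1}$, with the last term absent for $k=0$. Leibniz's rule gives

$$[IA\psi]_k\le\tfrac12[\psi]_k+C_k\sum_{l<k}\|A\|_{k-l}\|\psi\|_l. \tag{11}$$

For fixed $A$ and $k$, it follows that $IA$ is a contraction in the norm $\sum_{l\le k}t^l[\psi]_l$ when $t>0$ is small. Hence $Q_A=(1-IA)^{-1}I$ is bounded on every $C^k$, and its dependence on $A\in C^k$ is $C^\infty$.

Apply (11) to $\psi=Q_Ag$ and absorb the term $\frac12[\psi]_k$. Induction on $k$, with the interpolation inequality $\|a\|_{k-l}\|b\|_l\le C_k(\|a\|_k\|b\|_0+\|a\|_0\|b\|_k)$, yields

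$$\|Q_Ag\|_k\le C_k\big(\|g\|_k+\|A\|_k\|g\|_0\big).$$

So $(A,g)\mapsto Q_Ag$ is tame. Its derivative in the direction $\dot A$ is $Q_A\dot AQ_Ag$, so all its derivatives are tame as well. Therefore

$$(\dot\pi,g)\longmapsto\big(\dot\pi,\ W^{-1}Q_A(g-D_\pi\mathcal P\,\dot\pi)\big)$$

is a smooth tame family of right inverses. The image of the map consequently contains a neighborhood of $(\pi^0,\mathcal P(\pi^0,\phi^0))$. In particular it contains $(\pi,\mathcal P(\pi^0,\phi^0))$ for $\pi$ near $\pi^0$. Since $\mathcal P_j(\pi^0,\phi^0)=\partial_j\phi_j^0$, the lemma follows. ∎

## Appendix B: Proof of Lemma 4

Let $q=2/\gamma>2$. Constants below do not depend on $T$. We have $\|\sigma(g)\|^q\le C\|g\|^2$, and the local gradients are bounded on $B$. Assumption 3 therefore gives $\mathbb E\|z_{i,k}\|^q\le C$, and hence $\mathbb E\|\xi_k\|^q\le C$.

*(a)* On an eigenspace of $L$ with eigenvalue $\lambda>0$, the linear part of (4) is

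$$\begin{pmatrix}1-\kappa_1\kappa_2\lambda&-\kappa_2\\ \kappa_2\lambda&1\end{pmatrix}.$$

By (5), its characteristic polynomial $P$ satisfies

$$P(1)=\kappa_2^2\lambda>0,\qquad P(-1)=4-2\kappa_1\kappa_2\lambda+\kappa_2^2\lambda>0,\qquad P(0)<1.$$

So both roots lie in the open unit disk, and the powers of the matrix are absolutely summable. The matrix does not depend on $T$. The initial disagreement and the initial dual variables vanish, and thus

$$\max_i\|x_{i,k}-\bar x_k\|\le C\eta\max_{i,\ t<k}\|z_{i,t}\|\qquad(1\le k\le S).$$

By Markov's inequality and a union bound, (a) fails with probability $O(T\eta^q)=O(\eta^{q-2})$.

*(b)* Divide the time axis into $O(1/\eta)$ blocks of length at most $N=\lceil\tau/\eta\rceil$, all but the last of length exactly $N$. The $\xi_k$ are martingale differences. By the Burkholder–Davis–Gundy and Minkowski inequalities, the largest norm of a partial sum of the $\eta\xi_k$ within one block has $q$-th moment at most $C\eta^qN^{q/2}=O(\eta^{q/2})$. Outside an event of probability $O(\eta^{q/2-1})$, all these maxima are therefore at most $\varepsilon'/3$. Every window in (b) meets at most two blocks, so its sum is a signed combination of at most three such partial sums. This proves (b).

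Both failure probabilities are $O(\eta^{q/2-1})=O(T^{-(1-\gamma)/(2\gamma)})$. ∎
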